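# Structured Codes with Memory Enlarge the Achievable Rate Region of the MAC with Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the $K$-user discrete memoryless multiple-access channel (MAC) with noiseless feedback to all encoders. A single-letter achievable region is derived from a scheme in which the encoders decode linear combinations from shared syndromes and carry a correlated state between blocks. The region contains the Cover–Leung region and the region given by the decoding conditions of the quasi-linear scheme of Heidari, Shirani and Pradhan. For every $K\ge3$, there are channels on which it improves their sum rate by a factor arbitrarily close to $K$, and no larger factor is possible. The new region is the whole capacity region for a class of gated additive channels whose noises satisfy two explicit inequalities. Under a third inequality, no finite-length term of Kramer's multi-letter characterization attains the sum capacity of these channels.

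## I. Introduction

In a MAC with noiseless feedback, several encoders send independent messages to one receiver, and each of them sees the past channel outputs. Such feedback can increase capacity, as Gaarder and Wolf found [1]. In the Cover–Leung (CL) scheme [2], each encoder learns the other's message from the feedback, and the two then act as a single transmitter to remove the receiver's uncertainty.

The CL region is optimal for a class of two-user channels [3], but not in general [4]. Larger two-user regions appear in [5], [6]. Kramer [7] gave a multi-letter formula for the capacity region. For three users, Heidari, Shirani and Pradhan [8] observed that an encoder can begin to cooperate once it knows the *sum* of the other messages. Their scheme uses quasi-linear codes and is developed further in [9]. To our knowledge, it gives the best previous single-letter inner bound for general three-user channels. It still requires every encoder to decode every message within two blocks.

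This paper removes that requirement. The results, all for finite alphabets and feedback to every encoder, are the following.

1. Theorem 1 gives a single-letter achievable region for any number $K$ of users.
2. Theorem 2 shows that it contains the region of the quasi-linear scheme. For $K\ge3$, the supremum over channels of the ratio of the two sum rates is exactly $K$. The statement printed in [8] needs a correction, so the comparison is with the decoding conditions of that scheme (Definition 4 and Remark 2).
3. Proposition 2 determines the capacity region of a class of noisy channels. Lemma 1 shows that, on a subclass, no finite-length code-tree region reaches the sum capacity.

The scheme has two layers. In the inner layer the encoders communicate with each other. They decode linear combinations, update their states, and leave the recovery of individual messages to the end. The outer layer is a CL code with random interleaving, and it reduces the receiver's requirements to one sum-rate bound.

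Several ideas are borrowed. Decoding sums from syndromes is due to Körner and Marton [11], and the use of decoded sums with feedback to [8]. Stationary encoder states appear in [12] and [6]. Treating bin indices as shared randomness follows [13]. Errors of linear codes are classified by subspaces in [14], and cumulative hashing is used in [15]. Kramer [7] applied CL coding to code trees. Links between feedback and two-way communication among the encoders appear in [5], [10].

Section II fixes the model, and Section III describes the outer layer. Section IV gives two examples. The main results are in Section V, and the proofs are in the appendices.

## II. Preliminaries and Model

A $K$-user MAC, $K\ge2$, is a memoryless channel $P_{Y|X}$ with input $X=(X_1,\dots,X_K)$. All alphabets, including auxiliary ones, are finite. Logarithms are to base 2.

For $\mathcal A\subseteq[K]=\{1,\dots,K\}$, write $X_{\mathcal A}=(X_i)_{i\in\mathcal A}$ and $R_{\mathcal A}=\sum_{i\in\mathcal A}R_i$. Let $X_{-i}=X_{[K]\setminus\{i\}}$. We call $\mathcal A$ *proper* if $\emptyset\ne\mathcal A\ne[K]$. The value of $I(X;Y)$ under the input law $P$ is denoted by $I(P)$.

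**Definition 1.** In a code of length $N$, the messages are independent and uniform, and message $i$ takes $M_i$ values. The input $X_{i,t}$ is a function of message $i$ and $Y^{t-1}$. The receiver estimates all messages from $Y^N$. A nonnegative tuple $R$ is *achievable* if, for every $\epsilon>0$, some code has average error probability below $\epsilon$ and $\frac1N\log M_i\ge R_i-\epsilon$ for all $i$. The closed convex set of achievable tuples is denoted by $\mathcal C_{FB}$.

We use robust typicality [17, Ch. 2]. Typical sequences contain only letters of positive probability. At most $2^{n(H(D|G)+\delta)}$ sequences $d^n$ are jointly typical with a given $g^n$, where $\delta>0$ can be made arbitrarily small.

In limiting arguments, we use that if $R_{\mathcal A}\le\beta$, then the rates $\max(R_i-\epsilon,0)$ have sum at most $\max(\beta-\epsilon,0)$ over $\mathcal A$.

## III. Capacity Region of the $K$-user MAC with Feedback

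**Definition 2.** A *strategy* of length $N$ consists of a common variable $\Theta$, private variables $\Phi_1,\dots,\Phi_K$ that are independent given $\Theta$, and maps $X_{i,t}=f_{i,t}(\Theta,\Phi_i,Y^{t-1})$. Its average input law is $\bar P=\frac1N\sum_tP_{X_t}$. Let $\mathcal R_N$ be the set of $R\ge0$ such that, for some strategy of length $N$,
$$NR_{\mathcal A}\le I(\Phi_{\mathcal A};Y^N|\Phi_{\mathcal A^c},\Theta)\quad\text{for all proper }\mathcal A,\qquad R_{[K]}\le I(\bar P).\tag{1}$$

In particular, $\mathcal R_1$ is the $K$-user CL region.

**Proposition 1.** $\mathcal C_{FB}$ is the closure of $\bigcup_N\mathcal R_N$.

*Proof.* See Appendix A.

In its code-tree form, Kramer's $N$-letter region has the sum-rate bound $\frac1NI(\Phi_{[K]};Y^N|\Theta)$. This is at most $I(\bar P)$, so $\mathcal R_N$ contains that region.

## IV. Two Examples of a MAC with Feedback

The first example is a $K$-user variant of the channel in [8]. Here a violated parity condition destroys both outputs.

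**Example 1.** Let $\mathbb F$ be a field with $q$ elements, and let $X_i=(X_{i1},X_{i2})\in\mathbb F^{d_1}\times\mathbb F^{d_2}$. Let $N_1\in\mathbb F^{d_1}$ and $N_2\in(\mathbb F^{d_2})^K$ be independent noises with full support. The channel is *open* if $\sum_iX_{i2}=0$, and then
$$Y_1=\sum_iX_{i1}+N_1,\qquad Y_2=(X_{12},\dots,X_{K2})+N_2.$$
Otherwise $(Y_1,Y_2)$ is uniform.

Let $V$ be uniform on the tuples in $(\mathbb F^{d_2})^K$ with zero sum. Put
$$C=d_1\log q-H(N_1),\qquad c(\mathcal A)=I(V;V+N_2|V_{\mathcal A^c}),\qquad\Delta=D(\mathrm{uniform}\,\|\,P_{N_2}).$$

**Proposition 2.** Suppose $\Delta\le C$ and $c([K])\le C$. Then the capacity region of Example 1 is
$$\{R\ge0:\ R_{\mathcal A}\le C+c(\mathcal A)\text{ for all nonempty }\mathcal A\subseteq[K]\}.$$
One choice of auxiliary variables in Theorem 1 achieves the whole region.

*Proof.* See Appendix B.

For instance, let $K=3$, $q=2$ and $d_1=d_2=1$. Let $N_1$ have bias $0.1$, and let $N_2$ have independent components with biases $\frac14,\frac14,\frac12$. Then $C\approx0.531$, $\Delta\approx0.415$ and $c([3])\approx0.377$. To three decimals, the capacity region is
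$$R_i\le0.531,\quad R_1+R_2\le0.863,\quad \max(R_1,R_2)+R_3\le0.720,\quad R_{[3]}\le0.908.$$

In the second example, the encoders learn a sum gradually over many channel uses.

**Example 2.** Let $K\ge3$ and $m\ge2$, and let $M$ be a prime power. Let $\nu(z)=z^{1+M+\dots+M^{m-1}}$ be the norm from $GF(M^m)$ to $GF(M)$. Each fibre of $\nu$ has at most $1+M+\dots+M^{m-1}\le(M+1)^{m-1}$ elements. Hence there is an injective map $(\varphi_1,\dots,\varphi_m)$ on $GF(M^m)$ such that $\varphi_1=\nu$ and each digit $\varphi_j$ takes at most $M+1$ values. Write $\varphi^j=(\varphi_1,\dots,\varphi_j)$.

The channel has subchannels $j=0,\dots,m$. On subchannel $j$, user $i$ sends a pair $(s_{ij},c_{ij})$, where $s_{ij}\in GF(M^m)$ and $c_{ij}$ is a string of $j$ digits. Put $\sigma_j=\sum_is_{ij}$. Subchannel $j$ is *open* if $c_{ij}=\varphi^j(\sigma_j)$ for all $i$, so subchannel 0 is always open. Its output is
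$$Y_j=\begin{cases}\varphi_{j+1}(\sigma_j)&\text{if it is open and }j<m,\\(s_{1m},\dots,s_{Km})&\text{if it is open and }j=m,\\ \text{an erasure}&\text{otherwise.}\end{cases}$$

With feedback, the users can pass their symbols through subchannels $0,1,\dots,m$ in turn, because each output supplies the digit needed to open the next subchannel. Each user then delivers $m\log M$ bits per channel use.

### A. Converse

The first lemma shows that none of the regions $\mathcal R_N$ can replace the linear codes in Example 1.

**Lemma 1.** In Example 1, suppose $\Delta\le C$ and $C/(K-1)<c([K])\le C$. Then, for every $N$, the largest sum rate in $\mathcal R_N$ is strictly below the sum capacity $C+c([K])$.

*Proof.* See Appendix C.

The numerical instance above satisfies these hypotheses. The second lemma limits what independent inputs can do in Example 2.

**Lemma 2.** In Example 2, every achievable tuple has $R_i\le m\log(M+2)+1$. Moreover, let $\Sigma(M)$ be the maximum of $\sum_iI(X_i;Y|X_{-i})$ over independent inputs. For fixed $K$ and $m$,
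$$\limsup_{M\to\infty}\frac{\Sigma(M)}{\log M}\le K+m-1.$$

*Proof.* See Appendix D.

## V. A New Achievable Rate Region

Let $\mathbb F$ be a field with $q$ elements, and fix coefficient vectors $a_1,\dots,a_K\in\mathbb F^K$. For a matrix $T$ with rows $T_1,\dots,T_K$, put $a_i\cdot T=\sum_ja_{ij}T_j$. For a subspace $E\subseteq\mathbb F^K$, let $T/E$ be the list of the columns of $T$ modulo $E$. Define
$$\mathcal N_{\mathcal A}=\{e\in\mathbb F^K:\ e_k=0\text{ and }a_k\cdot e=0\text{ for all }k\notin\mathcal A\}.$$
Knowing $T/\mathcal N_{\mathcal A}$ is the same as knowing $T_k$ and $a_k\cdot T$ for all $k\notin\mathcal A$.

**Definition 3.** A *test system* consists of $\mathbb F$, the vectors $a_i$, an integer $d\ge0$, a syndrome rate $r\ge0$, and the following variables.

1. States $S=(S_1,\dots,S_K)$, a common variable $U$ and fresh variables $F_i$ have the law $p(s)p(u)\prod_ip(f_i|u)$. Put $Z_i=(S_i,F_i)$.
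2. The inputs are $X_i=x_i(U,Z_i)$, and $Y$ is the channel output.
3. The rows of $T$ are $T_i=t_i(F_i)\in\mathbb F^d$. Put $L_i=a_i\cdot T$.
4. The next states are $S_i'=s_i(U,Z_i,Y,L_i)$.

We require that $S'$ have the same law as $S$, and that
$$H(L_i|U,Z_i,Y)\le r\quad\text{for all }i.\tag{2}$$

Iterating these steps, with $U$, the $F_i$ and the channel noise drawn afresh each time, gives a stationary chain. A tilde marks the variables of the preceding step.

**Theorem 1.** Fix a $K$-user MAC with feedback to all encoders, and a test system. A tuple $R\ge0$ is achievable if
$$R_{[K]}\le I(X;Y)\tag{3}$$
and, for every proper $\mathcal A$ and every subspace $E\subseteq\mathcal N_{\mathcal A}$,
$$R_{\mathcal A}\le H(F_{\mathcal A}|U)-(|\mathcal A|-\dim E)\,r-H(Z_{\mathcal A}|S',G,\tilde G),\tag{4}$$
where $G=(U,Y,Z_{\mathcal A^c},T/E)$.

*Proof.* See Appendix E.

Let $\mathcal R^*$ be the closed convex hull of these tuples over all test systems.

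**Remark 1.** The first term of (4) is the randomness injected by the users in $\mathcal A$. Each of them pays $r$ for a syndrome. The amount $r\dim E$ is recovered because the syndromes also detect errors that span $E$. The last term is the uncertainty left to the other users. It is conditioned on the next state, so stored information need not be decoded yet.

For comparison, we write out the conditions of the quasi-linear scheme of [8], [9]. We allow any $K$, any finite field and any coefficient vectors with zero sum.

**Definition 4.** Let $\sum_ia_i=0$ and $\alpha\ge0$. Let $W=(W_1,\dots,W_K)$ have independent $\mathbb F$-valued components. Let $U,Q,\hat Q$ be independent, with $Q$ and $\hat Q$ uniform on $\mathbb F^K$. These two represent the linear codewords of the current and the previous block. Put $V_i=a_i\cdot\hat Q$, and draw the inputs according to $\prod_ip(x_i|u,q_i,v_i)$.

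The region $\mathcal R_{QL}$ is the closed convex hull of the tuples $R_i=\alpha H(W_i)$ for which $R_{[K]}\le I(X;Y)$ and, for all $i$,
$$\alpha H(a_i\cdot W|W_i)\le I(a_i\cdot Q;Y|U,Q_i,V_i,X_i),\tag{5}$$
$$\alpha H(W\,|\,W/E)\le I(X_{\mathcal D};Y|U,V,Q/E,X_{\mathcal D^c})+I(V;Y|U,\hat Q/E,Q_i,X_i).\tag{6}$$
In (6), $E$ ranges over the nonzero subspaces of $\mathcal N_{[K]\setminus\{i\}}$, and $\mathcal D$ is the set of coordinates on which $E$ is not identically zero.

Taking all $a_i=0$ and inputs independent of $Q$ shows that $\mathcal R_1\subseteq\mathcal R_{QL}$.

**Remark 2.** The case treated in [8] is $K=3$, $q=2$ and $V_i=\hat Q_j\oplus\hat Q_k$, with $Q$ written as $T$. There is then one subspace $E$ for each $i$, and (5), (6) are the two decoding steps of encoder $i$. Consider the second inequality of [8, Theorem 1]. Its second term equals the first term of (6). Its third term is at most the second term of (6), because the previous block influences $Y$ only through $V$. We have replaced the receiver's conditions by $R_{[K]}\le I(X;Y)$, which every reliable scheme with this input law must satisfy.

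The printed theorem lists the sum of the two decoding conditions in place of the second one. It also omits the relation $R_i=\alpha H(W_i)$ used in its proof. In that form it is not an inner bound. To see this, let $U$ and the $W_i$ be uniform bits, and take
$$X_1=Q_1,\quad X_2=(Q_2,V_2,U),\quad X_3=(Q_3,V_3),\quad Y=(Q_1\oplus Q_2\oplus Q_3,V_2,V_3,U).$$
The printed inequalities admit $(2,0,0)$, although user 1 has a binary input.

**Theorem 2.**

(a) For every $K$-user MAC with feedback to all encoders,
$$\mathcal R_{QL}\subseteq\mathcal R^*\subseteq\mathcal C_{FB}\subseteq K\cdot\mathcal R_{QL}.$$
For the first inclusion, states with $q^2$ values per user suffice.

(b) For every $K\ge3$ and $\epsilon>0$, there is a deterministic $K$-user MAC on which the largest sum rate in $\mathcal R^*$ exceeds $K-\epsilon$ times that in $\mathcal R_{QL}$, and is at least $1-\epsilon$ times the sum capacity.

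*Proof.* See Appendix F.

## VI. Conclusion

Combining syndrome decoding with encoder memory gives a single-letter region that contains the quasi-linear region of Definition 4. For three users, the gain in sum rate can approach the largest possible factor, three. That gain comes from the memory, while the exact capacity region of Example 1 uses the syndromes as well. We have not treated feedback to only some of the encoders, and we give no general bound on the auxiliary alphabets.

## Appendix A: Proof of Proposition 1

**Converse.** For any strategy and any nonempty $\mathcal A$, the chain rule and memorylessness give
$$I(\Phi_{\mathcal A};Y^N|\Phi_{\mathcal A^c},\Theta)\le\sum_tI(X_{\mathcal A,t};Y_t|X_{\mathcal A^c,t}).\tag{7}$$
For $\mathcal A=[K]$, concavity bounds the right side by $NI(\bar P)$. A code is a strategy whose private variables are the messages. Fano's inequality therefore gives (1), up to a vanishing loss in rate.

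**The case $N=1$.** We recall the CL argument with backward decoding. Use independent codebooks in successive blocks. For each tuple $\mu$ of messages of the previous block, draw $\theta^n(\mu)$. For each new message $w_i$, draw $x_i^n(w_i|\mu)$ conditionally on $\theta^n(\mu)$.

After a block, encoder $i$ knows $\mu$ and its own input. It can decode the other messages if $R_{\mathcal A}<I(X_{\mathcal A};Y|X_{\mathcal A^c},\Theta)$ for all nonempty $\mathcal A\not\ni i$. The last block carries no new messages, and the receiver works backward from it. Knowing the new messages of a block, it searches for $\mu$. A wrong $\mu$ gives codewords independent of the output, so $R_{[K]}<I(X;Y)$ suffices.

Users of rate zero have a single message and create no error events. Taking closures gives $\mathcal R_1\subseteq\mathcal C_{FB}$ for every MAC.

**General $N$.** Take $J$ groups, each consisting of $n$ independent copies of the strategy. Group $j$ performs its step $t$ in round $j+t-1$. The channel uses in a round belong to distinct copies, so they may be made in any order. Order them by a uniformly random permutation, chosen independently for each round. The total length is $N^*=JnN$.

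Let $\Theta^*$ consist of the permutations and all copies of $\Theta$. Let $\Phi_i^*$ consist of all copies of $\Phi_i$, and let $Y^*$ be the whole output. Then
$$I(\Phi^*_{\mathcal A};Y^*|\Phi^*_{\mathcal A^c},\Theta^*)=Jn\,I(\Phi_{\mathcal A};Y^N|\Phi_{\mathcal A^c},\Theta).$$
Also $H(Y^*|\Theta^*,\Phi^*_{[K]})=N^*H(Y|X)$, where $X\sim\bar P$.

Each of the rounds $N,\dots,J$ contains $n$ copies of every step. As $n\to\infty$, the type of its output converges in probability to the output law under $\bar P$. Given the earlier outputs and this type, the permuted output is uniform on its type class. Hence
$$H(Y^*)\ge(J-N+1)\,nN\,(H(Y)-o(1)).$$
It follows that $I(\Theta^*,\Phi^*_{[K]};Y^*)\ge N^*(I(\bar P)-\epsilon)$ for large $J$ and $n$.

Finally, regard $N^*$ channel uses as one use of a memoryless MAC whose inputs are code trees, that is, maps from past outputs to input letters. The tree of user $i$ is a function of $(\Theta^*,\Phi_i^*)$. Apply the case $N=1$ to this MAC and let $\epsilon\to0$. ∎

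## Appendix B: Proof of Proposition 2

**Converse.** Fix a nonempty $\mathcal A$. Define an output law $\pi(\cdot|x_{\mathcal A^c})$ as follows. The component $Y_1$ is uniform. Independently, $Y_2$ has the law of $V+N_2$ given $V_k=x_{k2}$ for all $k\notin\mathcal A$. For every input law,
$$I(X_{\mathcal A};Y|X_{\mathcal A^c})\le\mathbb E\,D\big(P_{Y|X}(\cdot|X)\,\|\,\pi(\cdot|X_{\mathcal A^c})\big).$$
For an open input, $Y_1$ contributes $C$ to the divergence. By translation invariance, the contribution of $Y_2$ is the same for all open inputs, so it equals its average $c(\mathcal A)$. For any other input, the divergence is at most $\Delta$ by convexity, since the $Y_2$-marginal of $\pi$ is a mixture of translates of $P_{N_2}$. Thus
$$I(X_{\mathcal A};Y|X_{\mathcal A^c})\le P(\text{open})\,(C+c(\mathcal A))+P(\text{not open})\,\Delta.\tag{8}$$
Since $\Delta\le C$, the converse follows from (7) and Proposition 1.

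**Achievability.** We apply Theorem 1 with $U$ constant, $d=d_1+d_2$ and all $a_i=(1,\dots,1)$. Let $F_i=T_i=(X_{i1},Q_i)$ be uniform on $\mathbb F^{d}$. Let $S$ have the law of $V$, and set $X_{i2}=S_i$. Define
$$S_i'=Q_i\quad(i<K),\qquad S_K'=Q_K-\sum_jQ_j.$$
The sum $\sum_jQ_j$ is part of $L_K$, and $S'$ has the law of $S$. Condition (2) holds with
$$r=H(N_1)+d_2\log q=d\log q-C.$$
Moreover, $I(X;Y)=C+c([K])$.

For proper $\mathcal A$, the space $\mathcal N_{\mathcal A}$ consists of the zero-sum vectors supported on $\mathcal A$, and has dimension $|\mathcal A|-1$. Let $E\subseteq\mathcal N_{\mathcal A}$. Then $T/E$ determines $\sum_jQ_j$, which together with $S'$ determines $Q$. Likewise, $\tilde T/E$ determines $S/E$. Therefore
$$H(Z_{\mathcal A}|S',G,\tilde G)\le d_1\dim E\,\log q+H(S\,|\,S/E,Y_2)=d\dim E\,\log q-I(S;Y_2\,|\,S/E).$$
The right side of (4) is consequently at least
$$(|\mathcal A|-\dim E)\,C+I(S;Y_2\,|\,S/E).$$
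For $E=\mathcal N_{\mathcal A}$, this equals $C+c(\mathcal A)$. For smaller $E$, it is at least $2C$, and $2C\ge C+c(\mathcal A)$ because $c(\mathcal A)\le c([K])\le C$. ∎

## Appendix C: Proof of Lemma 1

Put $c=c([K])$. We first check that the sum capacity is $C+c$. Let $\mathcal B$ be any set of users. The chain rule gives
$$c([K]\setminus\mathcal B)=c-g(\mathcal B),\qquad g(\mathcal B)=I(V_{\mathcal B};V+N_2).$$
By Proposition 2, it suffices to find $R\ge0$ with $R_{[K]}=C+c$ and $R_{\mathcal B}\ge g(\mathcal B)$ for all proper $\mathcal B$. Take $R_K=C$ and $R_i=I(V_i;V+N_2|V_1,\dots,V_{i-1})$ for $i<K$. These rates sum to $C+c$. If $K\in\mathcal B$, then $R_{\mathcal B}\ge C\ge c\ge g(\mathcal B)$. If $K\notin\mathcal B$, the inequality follows from the chain rule and the independence of $V_1,\dots,V_{K-1}$.

Next, $\mathcal R_N$ is compact. Indeed, given $\Theta$, a strategy is a product law on the finite sets of code trees. The vector formed by $\bar P$ and the conditional informations in (1) therefore ranges over the convex hull of a compact set.

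Suppose that some strategy yields $R\in\mathcal R_N$ with $R_{[K]}=C+c$. Since $\Delta<C+c$, inequality (8) forces $\sum_iX_{i2,t}=0$ almost surely for every $t$.

All transition probabilities are positive. Hence, given $(\Theta,Y^{t-1})$, the support of $(\Phi_1,\dots,\Phi_K)$ is a product set. If a sum of functions of separate coordinates vanishes on a product set, each function is constant there. So every $X_{i2,t}$ is determined by $(\Theta,Y^{t-1})$.

Only $Y_1$ then carries information, and (1) gives $R_{[K]\setminus\{i\}}\le C$ for every $i$. Summing over $i$ yields $R_{[K]}\le KC/(K-1)<C+c$, a contradiction. ∎

## Appendix D: Proof of Lemma 2

Given $X_{-i}$, at most one pair of user $i$ opens subchannel $m$, because $\varphi^m$ is injective. Thus $Y_m$ takes at most two values, and $Y$ takes at most $2(M+2)^m$. The first claim follows from (7).

For the second claim we use the theorem of Kollár, Rónyai and Szabó [16] in the following form.

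> For distinct $z_1,\dots,z_m\in GF(M^m)$ and any $b\in GF(M)$, at most $m!$ elements $s\in GF(M^m)$ satisfy $\nu(s+z_l)=b$ for all $l$.

Let the inputs be independent. Fix an integer $\tau\ge1$ and a subchannel $j$ with $1\le j<m$. Call user $i$ *light* if the pair it sends there has probability below $1/\tau$. At most $\tau$ pairs have probability at least $1/\tau$.

Consider the variable that reports whether the subchannel is open, whether user $i$ is light, and, if not, which pair it sent. It takes at most $2\tau+2$ values. Together with $X_{-i}$, it determines $Y_j$ unless user $i$ is light and the subchannel is open. Hence
$$H(Y_j|X_{-i})\le\log(2\tau+2)+P(i\text{ light, open})\log(M+1).\tag{9}$$

Now fix two users $i\ne k$, and condition on the pairs of the remaining users. There is at least one such user, since $K\ge3$. These pairs fix the string $c$ needed to open the subchannel, with first digit $b$, and the sum $z$ of the remaining symbols.

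Let $p(s)$ be the probability that user $i$ is light and sends $(s,c)$. Define $p'$ likewise for user $k$. Both functions are bounded by $1/\tau$ and have total mass at most 1. The conditional probability that both users are light and the subchannel is open is at most
$$\gamma=\sum_{s,s'}p(s)p'(s')\,\mathbf 1\{\nu(s+s'+z)=b\}.$$
By Jensen's inequality,
$$\gamma^m\le\sum_{s'_1,\dots,s'_m}\ \prod_lp'(s'_l)\ \sum_sp(s)\prod_l\mathbf 1\{\nu(s+s_l'+z)=b\}.$$
Tuples with a repeated entry contribute at most $m^2/\tau$. By the quoted theorem, the other tuples contribute at most $m!/\tau$. Thus $\gamma\le\beta$, where $\beta=((m^2+m!)/\tau)^{1/m}$.

Apply the inequality $\ell\le1+\binom\ell2$ to the number $\ell$ of light users. It gives $\sum_iP(i\text{ light, open})\le1+K^2\beta$. Now sum (9) over $i$ and $j$, and add the contributions of subchannels $0$ and $m$:
$$\Sigma(M)\le K\log M+(m-1)\big[(1+K^2\beta)\log(M+1)+K\log(2\tau+2)\big]+K.$$
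Divide by $\log M$, let $M\to\infty$, and then let $\tau\to\infty$. ∎

## Appendix E: Proof of Theorem 1

We construct strategies to which Proposition 1 applies. Fix a number $B$ of blocks and constants $0<\delta<\eta$. Put $k=\lceil n(r+\eta)/\log q\rceil$. All $o(\cdot)$ terms refer to $n\to\infty$.

**Ideal process.** Run $n$ independent copies of the stationary chain of Definition 3 for $B$ steps. Step $b$ of all copies forms block $b$. In this appendix, a single subscript $b$ denotes a step, and bold letters collect the $n$ copies. Thus $\mathbf T_b$ is a $K\times dn$ matrix with rows $\mathbf T_{i,b}$.

**Codebook construction.** Draw uniform matrices $\mathsf H_b\in\mathbb F^{bdn\times k}$, independently of each other and of the ideal process. Define the syndromes
$$J_{i,b}=(\mathbf T_{i,1},\dots,\mathbf T_{i,b})\,\mathsf H_b.$$
Each syndrome covers all blocks up to the current one.

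Let $\Phi_i=(\mathbf F_{i,1},\dots,\mathbf F_{i,B})$. Let $\Theta$ consist of the initial states, all $\mathbf U_b$, the matrices $\mathsf H$ and the syndromes $J$. Given the first three components, the $\Phi_i$ are independent, and the syndromes of user $i$ depend only on $\Phi_i$. So the $\Phi_i$ are independent given $\Theta$. Counting the possible syndromes gives
$$H(\Phi_{\mathcal A}|\Phi_{\mathcal A^c},\Theta)\ge nB\big[H(F_{\mathcal A}|U)-|\mathcal A|(r+\eta)\big]-o(n).\tag{10}$$

**Encoding.** In block $b$, user $i$ applies $x_i$ letter by letter. It then looks for the unique sequence $\boldsymbol\ell$ that is jointly typical with its values of $(\mathbf U_b,\mathbf Z_{i,b},\mathbf Y_b)$, for the law of $(L_i,U,Z_i,Y)$, and satisfies
$$(\hat{\mathbf L}_{i,1},\dots,\hat{\mathbf L}_{i,b-1},\boldsymbol\ell)\,\mathsf H_b=\sum_ja_{ij}J_{j,b}.$$
It sets $\hat{\mathbf L}_{i,b}=\boldsymbol\ell$, or zero if there is no unique solution, and updates its state by $s_i$. This defines a strategy of length $N=nB$.

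Couple the strategy with the ideal process by using the same channel noise. The two agree unless one of the $KB$ searches fails on the ideal data. The matrix $\mathsf H_b$ is independent of these data. By (2), each search therefore fails with probability at most $o(1)+2^{n(r+\delta)}q^{-k}=o(1)$. Hence the processes agree with probability $1-o(1)$, and $\bar P\to P_X$.

**Error analysis.** Fix a proper $\mathcal A$. For $E\subseteq\mathcal N_{\mathcal A}$, put
$$G_b^E=(U_b,Y_b,Z_{\mathcal A^c,b},T_b/E).$$
Let $h_E$ be the last entropy in (4), and let $\mu=\max_E(h_E-r\dim E)\ge0$.

Let $\mathbf Z$ and $\mathbf G$ collect the ideal variables $Z_b$ and $G_b^{\mathcal N_{\mathcal A}}$ over all blocks and copies. Running the encoders in $\mathcal A^c$ on $(\Phi_{\mathcal A^c},\Theta,Y^N)$ produces $\mathbf G$ with probability $1-o(1)$. Fano's inequality gives
$$H(\Phi_{\mathcal A}|\Phi_{\mathcal A^c},\Theta,Y^N)\le H(\mathbf Z|\mathbf G,\mathsf H,J)+o(n).\tag{11}$$

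Treat the $B$ steps of each copy as one letter. Let $\mathcal L$ be the list of candidates $\mathbf z$ that are jointly typical with $\mathbf G$ and have the syndromes $J$. It contains $\mathbf Z$ with probability $1-o(1)$.

For a candidate jointly typical with $\mathbf G$, let $D_b$ be the difference between its matrix in block $b$ and the true $\mathbf T_b$. The columns of $D_b$ lie in $\mathcal N_{\mathcal A}$. Let $E_b$ be the column space of $(D_1,\dots,D_b)$. Then
$$E_1\subseteq E_2\subseteq\dots\subseteq E_B\subseteq\mathcal N_{\mathcal A}.$$
The $k$ columns of $(D_1,\dots,D_b)\mathsf H_b$ are independent and uniform on $E_b$. So, given the ideal process, the candidate has the correct syndromes with probability
$$\prod_bq^{-k\dim E_b}\le2^{-nr\sum_b\dim E_b}.\tag{12}$$

A candidate with a given chain $(E_b)$ agrees with the truth on every $\mathbf T_b/E_b$. The number of such candidates is therefore at most $2^{n(\Lambda+\delta)}$, where
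$$\Lambda=H(Z_1,\dots,Z_B\,|\,G_1^{E_1},\dots,G_B^{E_B}).$$
Since $Z_{b+1}$ contains $S_{b+1}$, the chain rule in reverse order gives
$$\Lambda\le H(S_{B+1})+H(Z_1)+\sum_{b=2}^BH(Z_b\,|\,S_{b+1},G_b^{E_b},G_{b-1}^{E_{b-1}}).$$
If $E_b=E_{b-1}$, the summand equals $h_{E_b}$ by stationarity. The chain increases at most $K-1$ times, because $\dim\mathcal N_{\mathcal A}\le K-1$. Thus
$$\Lambda\le\sum_bh_{E_b}+\kappa,\qquad\kappa=(K+1)H(Z_{[K]}).\tag{13}$$

The number of chains does not depend on $n$. Combining (12) and (13) gives
$$\mathbb E|\mathcal L|\le2^{n(B\mu+\kappa+\delta)+o(n)}.$$
The list is a function of $(\mathbf G,\mathsf H,J)$. Conditioning on whether it contains $\mathbf Z$, and then using Jensen's inequality, we obtain
$$H(\mathbf Z|\mathbf G,\mathsf H,J)\le\log(1+\mathbb E|\mathcal L|)+o(n)\le n(B\mu+\kappa+\delta)+o(n).$$
Together with (10) and (11), this yields
$$\frac1NI(\Phi_{\mathcal A};Y^N|\Phi_{\mathcal A^c},\Theta)\ge H(F_{\mathcal A}|U)-|\mathcal A|r-\mu-K\eta-\frac{\kappa+\delta}B-o(1).$$
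The first three terms form the minimum over $E$ of the right side of (4). The others are arbitrarily small for small $\eta$ and large $B$ and $n$. Since $I(\bar P)\to I(X;Y)$, Proposition 1 completes the proof. ∎

## Appendix F: Proof of Theorem 2

**The inclusion $\mathcal R_{QL}\subseteq\mathcal R^*$.** Fix parameters and a tuple $R$ satisfying the conditions of Definition 4. Write $X_i=x_i(U,Q_i,V_i,\Xi_i)$ with independent randomizers $\Xi_i$. Let $\Gamma$ be an independent, bounded, nonnegative integer variable with mean $\alpha$. Let $W_i^\Gamma$ consist of $\Gamma$ independent copies of $W_i$, padded with zeros to a fixed length. Let $Q'$ be a further independent uniform vector in $\mathbb F^K$.

Use the common variable $(U,\Gamma)$, and set
$$T_i=(W_i^\Gamma,Q_i,Q_i'),\qquad F_i=(T_i,\Xi_i),\qquad S_i=(\hat Q_i,V_i),\qquad S_i'=(Q_i',a_i\cdot Q').$$
Thus $\hat Q$ is the $Q'$ of the preceding step, and $S'$ has the law of $S$. Take $r=2\log q$. Condition (2) holds because, by (5),
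$$H(L_i|U,\Gamma,Z_i,Y)\le\alpha H(a_i\cdot W|W_i)+2\log q-I(a_i\cdot Q;Y|U,Q_i,V_i,X_i)\le r.$$

Fix a proper $\mathcal A$ and $E\subseteq\mathcal N_{\mathcal A}$. Put $\Omega=(U,Q/E,\hat Q/E,\Xi_{\mathcal A^c})$, which is a function of $(G,\tilde G)$. We have
$$H(F_{\mathcal A}|U,\Gamma)=R_{\mathcal A}+|\mathcal A|r+H(\Xi_{\mathcal A}).$$
Since $S'$ reveals $Q'$,
$$\begin{aligned}H(Z_{\mathcal A}|S',G,\tilde G)&\le\alpha H(W\,|\,W/E)+H(Q,\hat Q,\Xi_{\mathcal A}|\Omega,Y)\\&=\alpha H(W\,|\,W/E)+r\dim E+H(\Xi_{\mathcal A})-I(X;Y|\Omega).\end{aligned}$$
So (4) follows once we show
$$\alpha H(W\,|\,W/E)\le I(X;Y|\Omega)=I(\hat Q;Y|\Omega)+I(X;Y|\Omega,\hat Q).\tag{14}$$

This is trivial for $E=\{0\}$. Otherwise, choose $i\notin\mathcal A$. Then (6) applies to $i$ and $E$, with $\mathcal D\subseteq\mathcal A$. Given $\hat Q/E$, the vector $\hat Q$ is independent of $\Omega$. Also, $(U,Q_i,X_i)$ is a function of $\Omega$. Hence
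$$I(\hat Q;Y|\Omega)=I(\hat Q;Y,\Omega\,|\,\hat Q/E)\ge I(V;Y|U,\hat Q/E,Q_i,X_i).$$
The law of $Y$ given $(\Omega,\hat Q)$ depends only on $(U,V,Q/E,X_{\mathcal A^c})$. Further conditioning on inputs can only reduce its entropy, so
$$I(X;Y|\Omega,\hat Q)\ge I(X_{\mathcal D};Y|U,V,Q/E,X_{\mathcal D^c}).$$
These two bounds and (6) prove (14). Condition (3) is part of Definition 4.

**The other inclusions.** Theorem 1 gives $\mathcal R^*\subseteq\mathcal C_{FB}$. Let $R\in\mathcal C_{FB}$. By (7), $R_i$ is at most the largest capacity available to user $i$ when the other inputs are held constant. So the tuple with entry $R_i$ in position $i$ and zeros elsewhere lies in $\mathcal R_1$. The average of these $K$ tuples is $R/K$, which therefore lies in $\mathcal R_{QL}$.

**An upper bound on $\mathcal R_{QL}$.** We claim that the conditions of Definition 4 imply, for each $j$,
$$R_j\le I(X_j;Y|U,V,X_{-j}).\tag{15}$$

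Suppose first that $a_{ij}\ne0$ for some $i\ne j$. Then $H(W_j)\le H(a_i\cdot W|W_i)$, and $a_i\cdot Q$ is independent of $(U,V,Q_{-j},X_{-j})$. Hence (5) gives
$$R_j\le I(a_i\cdot Q;Y|U,V,Q_{-j},X_{-j})\le I(X_j;Y|U,V,X_{-j}).$$
Otherwise $a_{jj}=0$ as well, because $\sum_ia_i=0$. Apply (6) with any $i\ne j$ and with $E$ the $j$th coordinate axis. Now $V$ is a function of $\hat Q/E$, so the second term vanishes and (15) follows again.

The inputs are independent given $(U,V)$. In Example 2, every tuple in $\mathcal R_{QL}$ therefore has sum rate at most $\Sigma(M)$.

**Part (b).** In Example 2, take $d=r=0$ and $U$ constant. Let all $s_{ij}$ be independent and uniform. Set
$$F_i=s_{i0},\qquad S_i=\big(s_{ij},\varphi^j(\sigma_j)\big)_{j=1}^m,\qquad X_i=(F_i,S_i).$$
All subchannels are then open. For each $j<m$, the update moves the pair in position $j$ to position $j+1$ and appends the digit $Y_j$ to its string. This preserves the law of $S$.

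The next state contains every $s_{ij}$ with $j<m$, and $Y_m$ contains the rest. So the last entropy in (4) is zero. Also $I(X;Y)\ge H(Y_m)=Km\log M$. Hence $\mathcal R^*$ contains the tuple with $R_i=m\log M$ for all $i$.

By Lemma 2, the ratio of $Km\log M$ to the sum capacity tends to 1 as $M\to\infty$, and
$$\liminf_{M\to\infty}\frac{Km\log M}{\Sigma(M)}\ge\frac{Km}{K+m-1}.$$
Choosing $m$ large, and then $M$ large, proves (b). ∎
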